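# On models in which adapting the number of particles makes a convergent particle filter fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a bootstrap particle filter that is accurate for each fixed number of particles remains accurate when this number changes over time, as it does in the block-adaptive filters of Elvira et al. (2021). It need not. We construct a countable-state model with an ergodic signal, a stable optimal filter and a likelihood bounded above and below. With $M$ particles, the $L_p$ error is at most $C_p/\sqrt M$ for every $M$, time and observation sequence. In the same model, the signal is almost surely lost forever under every *restless* rule: one that uses a bounded number of particles, at least two, and changes this number with conditional probability bounded below in each interval of some fixed length. Examples are periodic alternation between $M$ and $M+1$ particles, however large $M$ is, and bounded rank-based adaptation on data generated by the model. For given parameters of the rule, a finite-state version satisfies the assumptions of the existing analysis and has nearly maximal error at all large times. Within our class of models, exponentially decaying memory prevents the failure once enough particles are used, and no slower decay does. Outside this class, we give a correctly specified, geometrically ergodic model in which fixed-size filters converge in time average, while every restless rule with at least 20 particles loses the signal and mispredicts the observations.

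## 1 Introduction

A state-space model describes a hidden Markov signal together with noisy measurements of it. The filtering problem is to compute, as the measurements arrive, the conditional distribution of the current state. Particle filters (PFs) approximate this distribution by a weighted random sample (Gordon et al. 1993; Del Moral 2004). Their cost is proportional to the number of particles $M$, and their error is typically of order $M^{-1/2}$.

A suitable value of $M$ is seldom known beforehand, so it is attractive to adjust it while the filter runs. This looks harmless. If the filter works for every $M$ in some range, one expects a filter that moves within that range to be about as good as the worst of them. We show that this expectation can be entirely wrong.

### 1.1 Particle filters with a varying number of particles

Fox (2003) chose the number of particles from a bound on a Kullback–Leibler divergence. Bhadra and Ionides (2016) and Lee and Whiteley (2018) chose it offline from variance estimates. Elvira et al. (2017) proposed an online method, which ranks each observation among fictitious observations simulated by the filter and changes $M$ according to a uniformity test on the ranks.

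Elvira et al. (2021) placed this method in a general class of block-adaptive filters. Their Theorem 1 bounds the error at the end of a block by a term of order $M^{-1/2}$, for the current $M$, plus an inherited error that decays exponentially with the block length. It holds for any update rule, and it assumes bounded likelihoods and a uniformly mixing signal. We investigate how far the mixing assumption can be relaxed, and whether the constants it brings into the bound can be replaced by the actual accuracy of the fixed-size filters.

### 1.2 Some background on long-run accuracy

Time-uniform error bounds under mixing go back to Del Moral and Guionnet (2001). Under weaker conditions, van Handel (2009) obtained convergence in time average when the particles are tight. Whiteley (2013) and Douc et al. (2014) controlled the asymptotic variance. Del Moral and Gerber (2026) bound the global error in terms of the largest local error when the likelihoods confine the state. A bound of this last kind is indifferent to whether $M$ varies. On the negative side, Gerber (2025) shows that a fixed-size filter can make occasional large errors over a long horizon. We know of no earlier example in which a variation of $M$ is itself the cause of failure.

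The closest analogues lie outside filtering. Switching between ergodic kernels can spoil an adaptive MCMC algorithm (Roberts and Rosenthal 2007), alternating two losing games can give a winning one (Harmer and Abbott 1999), and small perturbations can make a geometrically ergodic chain transient (Roberts et al. 1998). In those examples one is free to design the kernels that are switched or perturbed. Here there is one model and one algorithm, and only the sample size changes.

### 1.3 Contributions

Our main result, Theorem 1, is a single model in which fixed-size filters converge at the Monte Carlo rate uniformly in time, while every restless rule (Definition 1) loses the signal almost surely. Neither a large minimum number of particles nor long blocks of fixed length help. The same construction realizes any prescribed set of particle numbers $M\ge2$, such as the primes, as the set for which the fixed-size filter keeps the signal.

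The mechanism starts from two familiar facts. Self-normalized importance sampling has a bias of order $1/M$ (see Agapiou et al. 2017), and errors accumulate along ancestral lines (see Poyiadjis et al. 2011). We find three statistics whose bias vectors, for different $M$, are in convex position. From its own history, a particle can therefore tell a filter of constant size from one of varying size. We design a Markov kernel that acts on this information.

Three further results delimit the phenomenon.

- For given parameters of the rule, it occurs in a finite-state model that satisfies both assumptions of Elvira et al. (2021). Their mixing constant thus cannot be replaced by the constant in a time-uniform bound for fixed $M$ (Theorem 2).
- Within our class of models, an exponentially decaying memory gives an error bound of their type without uniform mixing, provided that enough particles are used (Theorem 3). Any slower decay admits a counterexample.
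- In general, geometric ergodicity of the signal does not prevent failure, even on data generated by the model (Theorem 4). Here the rules must use at least 20 particles, and for fixed $M$ we prove convergence in time average, without a rate.

### 1.4 Organization of the paper

Section 2 defines the filter and the rules and recalls the known bound. Section 3 presents the construction and the main theorem. Section 4 examines the assumptions, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Background

### 2.1 State-space models and the bootstrap filter

The signal $X_t$ is a Markov chain on a countable set $\mathcal X$, with kernel $\kappa$ and a known initial state. The observations $Y_t\in[-1,1]$ are conditionally independent given the signal, with densities $y\mapsto g^y(X_t)$. We write $\pi_t$ for the law of $X_t$ given $Y_{1:t}$ and $p_t$ for the density of $Y_t$ given $Y_{1:t-1}$. The integral of $f$ under $\mu$ is $(f,\mu)$, and $d_{\rm TV}\in[0,1]$ is the total variation distance.

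The bootstrap filter starts from $\hat\pi_0=\pi_0$ and takes three steps at each time $t\ge1$.

1. Draw $M_t$ ancestors independently from $\hat\pi_{t-1}$.
2. Move them independently with $\kappa$, obtaining particles $x_t^{(m)}$, $m=1,\dots,M_t$.
3. Set $\hat\pi_t=\sum_m w_t^{(m)}\delta_{x_t^{(m)}}$, with normalized weights $w_t^{(m)}\propto g^{Y_t}(x_t^{(m)})$.

The predictive density is estimated by $\hat p_t(y)=M_t^{-1}\sum_m g^y(x_t^{(m)})$. When $M_t=M$ for all $t$, we write $\pi_t^M$ for $\hat\pi_t$. For a fixed observation sequence, the error is

$$\mathcal E_{p,t}=\sup_{|f|\le1}\big\|(f,\hat\pi_t)-(f,\pi_t)\big\|_p\le2 .$$

### 2.2 Rules for the number of particles

Unless stated otherwise, the observations may be a fixed sequence or any random process independent of the random numbers used by the filter. Let $\mathcal F_t$ be generated by $Y_{1:t}$ and the random numbers used up to time $t$. A *rule* is a sequence of integers $M_t\ge2$ such that $M_t$ is $\mathcal F_{t-1}$-measurable.

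**Definition 1.** Let $S\subseteq\{2,3,\dots\}$. A rule is *$S$-restless*, with parameters $\overline M,L\in\mathbb N$ and $\alpha\in(0,1]$, if $M_t\le\overline M$ for all $t$ and

$$\mathbb P(M_{t+1}=\dots=M_{t+L}\in S\mid\mathcal F_t)\le1-\alpha\qquad\text{for all }t\ge0 .$$

It is *restless* if this holds with $S=\{2,3,\dots\}$.

Every non-constant periodic schedule is restless, and every constant $M\notin S$ is $S$-restless.

A *rank rule* works with blocks of length $W$. At each time it draws $K$ fictitious observations from $\hat p_t$ and records the number $A_t$ of them that fall below $Y_t$. At the end of a block it chooses the next number of particles from a finite set, as a function of the current number and the $W$ ranks. We require that, from each current number, some sequence of ranks leads to a different number. The algorithm of Elvira et al. (2017) is a rank rule when $2\le M_{\min}<M_{\max}<\infty$ and both an increase and a decrease can be triggered.

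### 2.3 The known error bound

Up to a normalization of the likelihood, Elvira et al. (2021) make the following assumptions. We state the second one for all observation values.

**Assumption 1 (Mixing).** There is $\varepsilon>0$ such that $\kappa(\cdot|x)\ge\varepsilon\kappa(\cdot|x')$ for all $x,x'$.

**Assumption 2 (Bounds).** There is $\gamma>0$ such that $g^y(x)\ge\gamma g^y(x')>0$ for all $x,x',y$.

Suppose that the number of particles is constant on blocks, and that the $n$th block has length $W_n$ and ends at time $t_n$. Their Theorem 1 gives

$$\mathcal E_{p,t_n}\le\frac{C}{\sqrt{M_{t_n}}}+C'e^{-\lambda W_n}\,\mathcal E_{p,t_{n-1}},\tag{1}$$

where the positive constants $C,C',\lambda$ depend on $p,\gamma,\varepsilon$.

Assumption 2 alone keeps a rank rule moving.

**Proposition 1.** *If Assumption 2 holds and the observations are generated by the model, every rank rule is restless, with $L=2W$ and $\alpha=(\gamma/(K+1))^W$.*

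*Proof.* Given $\mathcal F_{t-1}$ and the new particles, $Y_t$ has density $p_t\ge\gamma\hat p_t$. If its density were $\hat p_t$, the rank would be uniform on $\{0,\dots,K\}$. Each value of $A_t$ therefore has conditional probability at least $\gamma/(K+1)$. Any $2W$ consecutive times contain a complete block and the time following it. With conditional probability at least $\alpha$, the ranks in this block change the number of particles. ∎

## 3 A model in which adaptation fails

### 3.1 Notation

A *letter* is a vector $c=(b_1,b_2,b_3,b_4)\in\{-1,1\}^4$, and a *word* $x$ is a finite sequence of letters, of length $|x|$. A *language* $\mathcal L$ is a set of words that is closed under taking prefixes and contains all words of length at most one. Let $\operatorname{suf}(x)$ be the longest suffix of $x$ that belongs to $\mathcal L$.

Fix $0<\theta\le1/8$. Let $\sigma(y)=1$ for $y\ge0$ and $\sigma(y)=-1$ otherwise, and put $\sigma_t=\sigma(Y_t)$. The *word model* of $\mathcal L$ is driven by independent uniform letters $C_t$. Its initial state is the empty word, and for $t\ge1$

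$$X_t=\operatorname{suf}(X_{t-1}C_t),\qquad g^y(X_t)=\tfrac12G_{\sigma(y)}(C_t),\qquad G_\sigma(c)=1+\theta\sigma\sum_{i=1}^4b_i .$$

The likelihood is a function of the state because $C_t$ is the last letter of $X_t$. Since $\mathcal L$ is closed under prefixes, $X_t=\operatorname{suf}(C_{1:t})$, as in the string-matching automaton of Aho and Corasick (1975).

We have $1/2\le G_\sigma\le3/2$. Assumption 2 holds with $\gamma=(1-4\theta)/(1+4\theta)$, which can be made arbitrarily close to 1. Given the observations, the letters are independent, and $C_t$ has law $Q_{\infty,\sigma_t}$, where $Q_{\infty,\sigma}(c)=G_\sigma(c)/16$.

### 3.2 The history of a particle

Let $c^{(m)}_{1:t}$ be the letters drawn along the ancestral line of particle $m$ at time $t$, and let

$$\Pi_t=\sum_mw_t^{(m)}\delta_{c^{(m)}_{1:t}} .$$

For independent uniform letters $c^1,\dots,c^M$, define the probability distribution

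$$Q_{M,\sigma}(c)=\mathbb E\left[\frac{\sum_m\mathbf 1\{c^m=c\}\,G_\sigma(c^m)}{\sum_mG_\sigma(c^m)}\right].$$

**Lemma 1.** *For any word model and any rule,*

$$\mathbb E[\Pi_t\mid\mathcal F_{t-1},Y_t]=\Pi_{t-1}\otimes Q_{M_t,\sigma_t}.$$

*Proof.* Under this conditioning, the histories of the ancestors are independent draws from $\Pi_{t-1}$. They are independent of the new letters, and the weights depend only on the new letters. ∎

We summarize a letter by

$$\varphi(c)=(b_1b_2,\ b_3b_4,\ b_1b_2b_3b_4)\in\mathbb R^3,$$

and we use the maximum norm $\|\cdot\|$ on $\mathbb R^3$. Since $\varphi(-c)=\varphi(c)$, the vector $q_M=(\varphi,Q_{M,\sigma})$ does not depend on $\sigma$. Its first two coordinates are equal by symmetry, and $q_\infty=0$. Thus $q_M$ is the bias of $\varphi$ with $M$ particles, whatever the observation is. The next lemma says that no mixture of other sample sizes can imitate this bias.

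**Lemma 2.**

*(i) For all $M,\sigma,c$, we have $|Q_{M,\sigma}(c)/Q_{\infty,\sigma}(c)-1|\le1/M$. In particular, $q_M\to0$.*

*(ii) For $M\in\{2,3,\dots,\infty\}$, the vector $q_M$ is not a convex combination of finitely many $q_{M'}$ with $2\le M'<\infty$ and $M'\ne M$.*

The proof is in Appendix A.

### 3.3 The main result

Fix $S\subseteq\{2,3,\dots\}$ and a function $h$ with $k^{3/4}\le h(k)\le k$ and $h(k)=o(k)$. Let $\Phi(x)$ be the sum of $\varphi$ over the letters of $x$, and define

$$\Gamma=\{q_M:M\in S\cup\{\infty\}\},\qquad\Delta(x)=\inf_{q\in\Gamma}\big\|\Phi(x)-|x|q\big\|,$$

$$\mathcal L_S=\{x:\ \Delta(u)\ge h(|u|)\text{ for every prefix }u\text{ of }x\text{ with }|u|\ge2\}.\tag{2}$$

Here a word counts as a prefix of itself. Informally, the state retains a stretch of letters for as long as it looks unlike the output of the optimal filter and of every filter of fixed size $M\in S$. Put

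$$r(n)=6\sum_{k>n}e^{-h(k)^2/(2k)},$$

which tends to zero faster than any power of $n$.

**Proposition 2.** *The word model of $\mathcal L_S$ has the following properties.*

*(i) For every observation sequence, all $t,n$ and all $M\in S$, both $\pi_t(|x|>n)$ and $\mathbb E\,\pi_t^M(|x|>n)$ are at most $r(n)$.*

*(ii) The law of $X_t$ converges in total variation to a limit that does not depend on the initial state. The optimal filters started from any two states merge in total variation, uniformly in the observations.*

*Proof.* Suppose that $c_1,\dots,c_k$ are independent and that $\mathbb E\varphi(c_i)$ is the same point of $\Gamma$ for all $i$. Hoeffding's inequality gives

$$\mathbb P(c_{1:k}\in\mathcal L_S)\le6e^{-h(k)^2/(2k)},\tag{3}$$

the case $k=1$ being trivial. This applies to the prior and the posterior, with mean $0$. By Lemma 1, it applies to $\mathbb E\Pi_t$ for a fixed $M\in S$, with mean $q_M$. Summing over the suffixes of length $k>n$ proves (i).

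Starting from a word $x$ gives the state $\operatorname{suf}(xC_{1:t})$ and does not affect the likelihoods. This state differs from $\operatorname{suf}(C_{1:t})$ only if $\|\Phi(C_{1:t})\|\ge t^{3/4}-|x|$. By Hoeffding's inequality, the prior and posterior probabilities of this event tend to zero, uniformly in the observations. Finally, for a two-sided sequence of uniform letters, $\operatorname{suf}(C_{1:t})$ has the law of $\operatorname{suf}(C_{1-t:0})$. The latter is eventually constant, by (3) and the Borel–Cantelli lemma. ∎

**Theorem 1.** *Consider the word model of $\mathcal L_S$.*

*(a) For every $p\ge1$ there is a constant $C_p$, depending only on $p$, such that for every fixed $M\in S$ and every observation sequence,*

$$\sup_{t\ge1}\ \sup_{|f|\le1}\big\|(f,\pi_t^M)-(f,\pi_t)\big\|_p\le\frac{C_p}{\sqrt M}.$$

*(b) For every $S$-restless rule there is an almost surely finite $U$ such that, at each time $t\ge U$, all particles have length at least $t-U$. Consequently, $d_{\rm TV}(\hat\pi_t,\pi_t)\to1$ almost surely.*

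The proof is in Appendix B.

The principal case is $S=\{2,3,\dots\}$. Given $\delta>0$, choose $n$ with $r(n)\le\delta$ and consider the finite set of words of length at most $n$. The optimal filter always gives this set mass at least $1-\delta$. So does every fixed-size filter, in expectation. A filter with a restless rule eventually leaves the set and never places a particle in it again.

**Remark 1.** For general $S$, the fixed-size filter satisfies (a) if $M\in S$ and loses the signal if $M\ge2$ is not in $S$. Thus the long-run error need not be even approximately monotone in $M$.

**Remark 2.** The ranks cannot detect this failure. In a word model, $\hat p_t$ depends only on the new letters. Under a rank rule, the ranks therefore have the same joint law as in the model with independent states $X_t=C_t$.

## 4 Analysis of the assumptions

### 4.1 Finite mixing models

By (1), no single model satisfying Assumptions 1 and 2 can defeat all restless rules. It can defeat all those with given parameters, while keeping an absolute constant in the fixed-size bound.

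**Theorem 2.** *Fix $(\overline M,L,\alpha)$, $\delta\in(0,1)$ and $\theta\in(0,1/8]$. There are a finite-state model satisfying Assumption 1 and Assumption 2 with $\gamma=(1-4\theta)/(1+4\theta)$, a set $\mathcal A\subset\mathcal X$ and a time $N$ with the following properties.*

*(a) For every fixed $M\ge2$, every $p\ge1$ and every observation sequence, $\sup_t\mathcal E_{p,t}\le2C_p/\sqrt M$.*

*(b) For every restless rule with parameters $(\overline M,L,\alpha)$ and every $t\ge N$,*

$$\pi_t(\mathcal A)\ge1-\delta\qquad\text{and}\qquad\mathbb P\big(\hat\pi_t(\mathcal A)=0\big)\ge1-\delta .$$

The proof is in Appendix C.

For example, choose any $M\ge2$ and $W\ge1$, and alternate between $M$ and $M+1$ particles in blocks of length $W$. Taking $f=2\cdot\mathbf 1_{\mathcal A}-1$ in (b) gives $\mathcal E_{p,t}\ge2(1-\delta)^2$. Hence no error bound for this schedule that depends only on $\gamma$, $W$, $M$ and the constant in (a) can improve on the trivial bound $2$.

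### 4.2 Models with exponentially decaying memory

In a word model, the length of the state measures how much of the past it remembers. An exponential tail for this length can take the place of Assumption 1.

**Theorem 3.** *Consider any word model and a fixed observation sequence such that $\pi_t(|x|\ge k)\le Ce^{-\lambda k}$ for all $t,k$, where $\lambda>0$. Let the rule satisfy $M_s\ge\underline M_s\ge2/\lambda$ for deterministic numbers $\underline M_s$. Then, for $p\ge2$,*

$$\mathcal E_{p,t}\le C'\sum_{s=1}^t\frac{e^{-\lambda(t-s)/(2p)}}{\sqrt{\underline M_s}},$$

*where $C'$ depends only on $C$, $\lambda$ and $p$.*

The proof is in Appendix C.

For a deterministic block schedule, the right-hand side at time $t_n$ is $O(M_{t_n}^{-1/2}+e^{-\lambda W_n/(2p)})$. As in (1), the current number of particles governs the error after a long block.

The exponential tail cannot be relaxed. Let $\omega(n)=o(n)$ be nonnegative and nondecreasing, and take

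$$h(k)^2=\min\{k^2,\ 2k\,\omega(k)+k^{3/2}\}$$

in (2). Theorem 1 applies to this model, and its memory has tail $r(n)=O(e^{-\omega(n)})$.

### 4.3 A geometrically ergodic model

Outside the class of word models, failure is compatible with a geometrically ergodic signal. It can also corrupt the predictions of the observations.

**Theorem 4.** *For every $\delta>0$ there is a countable-state model, with a geometrically ergodic signal and satisfying Assumption 2 with $\gamma=1/19$, and a finite set $\mathcal A\subset\mathcal X$, such that the following holds when the observations are generated by the model.*

*(a) For all $t$ and all fixed $M\ge2$, we have $\pi_t(\mathcal A)\ge1-\delta$ and $\mathbb E\,\pi_t^M(\mathcal A)\ge1-\delta$. Moreover,*

$$\lim_{M\to\infty}\ \sup_{T\ge1}\ \frac1T\sum_{t=1}^T\mathbb E\,d_{\rm TV}(\pi_t^M,\pi_t)=0 .$$

*(b) For every restless rule with $M_t\ge20$, almost surely $\hat\pi_t(\mathcal A)=0$ for all large $t$, and*

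$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^Td_{\rm TV}(\hat p_t,p_t)\ge0.03 .$$

The proof is in Appendix D. By Proposition 1, part (b) covers every rank rule that uses at least 20 particles.

## 5 Summary and conclusions

We have studied the limits of the error bound (1) for block-adaptive PFs. There are two main conclusions.

(a) Uniform mixing cannot be replaced by the combination of an ergodic signal, a stable optimal filter and time-uniform convergence of the fixed-size filters at the Monte Carlo rate. Even when uniform mixing holds, the constant in a time-uniform fixed-size bound does not control the error of the adaptive filter.

(b) For word models, exponential decay of the memory under the optimal filter restores a bound like (1) when enough particles are used, and no slower decay does. For general models, geometric ergodicity of the signal is not sufficient.

The models were built for this purpose, and our bounds on the time to failure are very large. We do not claim that the failure occurs in standard benchmark models. The results concern multinomial resampling at every step, and the negative ones concern bounded rules. They show that a guarantee for a varying number of particles cannot be deduced from guarantees for each fixed number.

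## Appendix A. Proof of Lemma 2

By symmetry we take $\sigma=1$ and write $G=G_1$.

(i) Let $B=M^{-1}\sum_mG(c^m)\ge1/2$. By exchangeability,

$$Q_{M,1}(c)=Q_{\infty,1}(c)\,\mathbb E[1/B\mid c^1=c].$$

Given $c^1=c$, the variable $B-1$ has mean at most $1/(2M)$ in absolute value and second moment at most $1/(4M)$. The claim follows from $1/B-1=-(B-1)+(B-1)^2/B$.

(ii) We first find an integral formula for $q_M$. For $v\ge0$ and a uniform letter, let

$$\Lambda(v)=\mathbb Ee^{-vG}=e^{-v}\cosh^4(\theta v),\qquad\tau(v)=\tanh^2(\theta v).$$

The function $\Lambda$ decreases strictly from 1 to 0. Independence of the four signs gives $\mathbb E[\varphi e^{-vG}]=\Lambda\mathbf u$, where $\mathbf u=(\tau,\tau,\tau^2)$. Writing $1/\sum_mG(c^m)$ as a Laplace integral and integrating by parts, we obtain

$$q_M=-M\int_0^\infty(\Lambda\mathbf u)'\Lambda^{M-1}\,dv=-(M-1)\int_0^\infty\Lambda^M\mathbf u'\,dv .$$

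Regard $F=1/\Lambda$ as a function of $\tau\in[0,1)$. It increases strictly from 1 to $\infty$, and for $2\le M<\infty$,

$$q_M=-(M-1)\int_0^1F^{-M}\,(1,1,2\tau)\,d\tau,\qquad(M-1)\int_0^1F^{-M}F'\,d\tau=1.\tag{4}$$

In particular, the first coordinate of $q_M$ is negative. This proves (ii) for $M=\infty$.

Next we show that $F'$ is strictly convex. Put $z=\sqrt\tau$ and $\nu=1/\theta\ge8$. Then $F=e^v(1-z^2)^2$ and $dv/dz=\nu/(1-z^2)$. Applying $d/d\tau=(2z)^{-1}d/dz$ three times gives

$$F'=e^v(1-z^2)\Big(\frac{\nu}{2z}-2\Big),\qquad F''=e^v\Big(2-\frac{5\nu}{4z}+\frac{\nu^2}{4z^2}-\frac{\nu}{4z^3}\Big),$$

$$F'''=\frac{\nu e^v}{8z^3(1-z^2)}\left[3\Big(z+\frac1z-\frac\nu2\Big)^2+\frac{\nu^2}{4}-4\right]>0 .$$

We conclude by counting sign changes, as in the theory of Chebyshev systems (Karlin and Studden 1966). Suppose that $M<\infty$ and $q_M=\sum_j\lambda_jq_{N_j}$ is a convex combination with $2\le N_j<\infty$ and $N_j\ne M$. Let

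$$D=\sum_j\lambda_j(N_j-1)F^{-N_j}-(M-1)F^{-M}.$$

By (4), the integrals of $D$, $\tau D$ and $F'D$ over $(0,1)$ all vanish.

The product $F^MD$ is a strictly convex function of $\log F$, so $D$ has at most two zeros. It must change sign at two points $\tau_1<\tau_2$. Otherwise either $D$, or $(\tau-\tau_1)D$ for some $\tau_1$, would have constant sign and a nonzero integral.

Let $l$ be the affine function that agrees with $F'$ at $\tau_1$ and $\tau_2$. By strict convexity, $F'-l$ vanishes and changes sign exactly at these points. Hence $(F'-l)D$ has constant sign and a nonzero integral, which is a contradiction. ∎

## Appendix B. Proof of Theorem 1

### B.1 A fixed number of particles

We use the telescoping decomposition of Del Moral and Guionnet (2001), with an averaged form of forgetting in place of a uniform one. Fix the observations and a time $t$. For $0\le s\le t$, define a random measure on histories $c_{1:t}$ by

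$$R_s=\Pi_s\otimes Q_{\infty,\sigma_{s+1}}\otimes\dots\otimes Q_{\infty,\sigma_t}.$$

Viewed as a function of the history, $X_t$ has law $\pi_t$ under $R_0$ and law $\hat\pi_t$ under $R_t$. For $s\ge1$, let $\rho_{s,t}$ be the probability under $\mathbb ER_{s-1}$ that $X_t\ne\operatorname{suf}(c_{s+1:t})$.

**Lemma 3.** *For $p\ge2$ there is a constant $B_p$ such that, in any word model and for any rule with deterministic lower bounds $M_s\ge\underline M_s>0$,*

$$\mathcal E_{p,t}\le B_p\sum_{s=1}^t\underline M_s^{-1/2}\rho_{s,t}^{1/p}.$$

*Proof.* Let $|f|\le1$. The error $(f,\hat\pi_t)-(f,\pi_t)$ is the sum over $s$ of the increments $(f(X_t),R_s-R_{s-1})$.

Let $\psi(c_{1:s})$ be the integral of $f(X_t)-f(\operatorname{suf}(c_{s+1:t}))$ over the posterior law of $c_{s+1:t}$, and let $a=(\psi,\Pi_{s-1}\otimes Q_{\infty,\sigma_s})$. The subtracted term has the same integral under $R_s$ and $R_{s-1}$. The $s$th increment is therefore

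$$(\psi,\Pi_s)-a=\frac{\sum_mG_{\sigma_s}(c_s^{(m)})\big(\psi(c_{1:s}^{(m)})-a\big)}{\sum_mG_{\sigma_s}(c_s^{(m)})}.$$

The denominator is at least $M_s/2$. Given $\mathcal F_{s-1}$, the terms of the numerator are i.i.d. and centered. Their $p$th absolute moment is at most

$$(3/2)^p\big(|\psi-a|^p,\Pi_{s-1}\otimes Q_{\infty,\sigma_s}\big)\le3^p\big(|\psi|^p,\Pi_{s-1}\otimes Q_{\infty,\sigma_s}\big).$$

By Jensen's inequality, the expectation of the right-hand side is at most $6^p\rho_{s,t}$. The Marcinkiewicz–Zygmund inequality, applied conditionally, bounds the $L_p$ norm of the increment by $B_p\underline M_s^{-1/2}\rho_{s,t}^{1/p}$. Summing over $s$ completes the proof. ∎

Now take the language $\mathcal L_S$ and a fixed $M\in S$. By Lemma 1, the letters are independent under $\mathbb ER_{s-1}$. The mean of $\varphi$ is $q_M$ before time $s$ and $0$ from time $s$ on.

If $X_t\ne\operatorname{suf}(c_{s+1:t})$, then a suffix of $c_{1:t}$ of some length $k>t-s$ lies in $\mathcal L_S$. Fix such a length $k\ge2$. The suffix contains $j=k-(t-s)-1$ letters from before time $s$, and there are two cases.

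- If $j\le k^{3/4}/2$, the mean of $\Phi$ on the suffix has norm at most $k^{3/4}/2$. Membership in $\mathcal L_S$ requires $\|\Phi\|\ge k^{3/4}$, because $0\in\Gamma$. By Hoeffding's inequality, this has probability at most $6e^{-\sqrt k/8}$.
- If $j>k^{3/4}/2$, membership requires that the first $j$ letters form a word of $\mathcal L_S$. By (3), this has probability at most $6e^{-\sqrt j/2}$.

Both bounds are at most $6\exp(-k^{3/8}/8)$, and this bound is trivial for $k=1$. Thus

$$\rho_{s,t}\le\bar r(t-s),\qquad\text{where}\quad\bar r(n)=6\sum_{k>n}\exp(-k^{3/8}/8).\tag{5}$$

For $p\ge2$, Lemma 3 gives part (a) with $C_p=B_p\sum_{n\ge0}\bar r(n)^{1/p}<\infty$. For $p<2$ we take $C_p=C_2$. ∎

### B.2 Restless rules

Let $c_*=(1,1,1,-1)$, so that $\varphi(c_*)=(1,-1,-1)$, and let $c_*^\ell$ be the word made of $\ell$ copies of $c_*$. Once all particles share a long run of this letter, a restless rule is likely to keep every continuation in the language.

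**Lemma 4.** *Consider an $S$-restless rule and $\delta>0$. There is an integer $\ell$, depending only on $\delta,\theta,h,S$ and $(\overline M,L,\alpha)$, with the following property. For every almost surely finite stopping time $T$, with conditional probability at least $1-\delta$ given $\mathcal F_T$,*

$$c_*^\ell\,c^{(m)}_{T+1:T+k}\in\mathcal L_S\quad\text{for all }k\ge0\text{ and all particles }m\text{ at time }T+k .$$

*Proof.* All probabilities are conditional on $\mathcal F_T$, and sums over $i$ run from $T+1$ to $T+k$.

*Step 1: every history follows the accumulated bias.* Let $u$ be a function of a letter with $|u|\le1$, and let $\bar u_i=\mathbb E[(u,Q_{M_i,\sigma_i})\mid\mathcal F_{i-1}]$. By Lemma 1 and Hoeffding's lemma, for each real $\lambda$ the process

$$\sum_mw^{(m)}_{T+k}\exp\Big(\lambda\sum_i\big(u(c_i^{(m)})-\bar u_i\big)-\frac{k\lambda^2}{2}\Big),\qquad k\ge0,$$

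is a supermartingale that starts at 1. Every weight is at least $\gamma/\overline M$. Markov's inequality with $\lambda=\pm\xi$ gives, for $\xi>0$,

$$\mathbb P\Big(\max_m\Big|\sum_i\big(u(c_i^{(m)})-\bar u_i\big)\Big|\ge\xi k\Big)\le\frac{2\overline M}{\gamma}e^{-\xi^2k/2}.\tag{6}$$

Applied to the coordinates of $\varphi$, this controls the vectors

$$e_k^{(m)}=\Phi(c^{(m)}_{T+1:T+k})-\sum_iq_{M_i}.$$

*Step 2: the average bias stays away from $\Gamma$.* By Lemma 2(ii), for each $M\in S\cup\{\infty\}$ the point $q_M$ is at positive distance from the convex hull of

$$\{q_{M'}:2\le M'\le\overline M,\ M'\ne M\}.$$

Since $q_M\to q_\infty$, these distances have a common lower bound $a\in(0,1]$.

Consider the first $\lfloor k/L\rfloor$ consecutive intervals of length $L$ after $T$. Let $J_k$ count those on which $M_i$ is not a constant belonging to $S$. For each $M\in S\cup\{\infty\}$, at least $J_k$ of the $M_i$ differ from $M$. Hence the vector $V_k(q)=\sum_i(q_{M_i}-q)$ has norm at least $aJ_k$ for every $q\in\Gamma$. By Definition 1 and the Azuma–Hoeffding inequality,

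$$\mathbb P\big(J_k<\tfrac\alpha2\lfloor k/L\rfloor\big)\le\exp\big(-\alpha^2\lfloor k/L\rfloor/2\big).$$

Put $\beta=a\alpha/(4L)\le1$. The last bound is summable in $k$, and so is (6) with $\xi=\beta/8$. There is therefore a deterministic $k_0$ such that, with probability at least $1-\delta$, we have $\|V_k(q)\|\ge\beta k$ and $\|e_k^{(m)}\|\le\beta k/8$ for all $k\ge k_0$, all $q\in\Gamma$ and all $m$. On this event, for all $k\ge0$,

$$\|V_k(q)\|\ge\beta k-k_0,\qquad\|e_k^{(m)}\|\le\beta k/8+2k_0 .$$

*Step 3: membership in the language.* For $q\in\Gamma$, let

$$Z=\Phi(c_*^\ell c^{(m)}_{T+1:T+k})-(\ell+k)q=\ell\big(\varphi(c_*)-q\big)+V_k(q)+e_k^{(m)}.$$

The first two coordinates of $q$ are equal, and so are those of $V_k(q)$. This gives the first of the bounds

$$\|Z\|\ge\frac{Z_1-Z_2}{2}\ge\ell-\|e_k^{(m)}\|,\qquad\|Z\|\ge\|V_k(q)\|-2\ell-\|e_k^{(m)}\|,$$

and the second is the triangle inequality. We average them with weights $3/4$ and $1/4$. For $\ell\ge24k_0$,

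$$\|Z\|\ge\frac\ell4+\frac{\beta k}{8}-3k_0\ge\frac{\beta(\ell+k)}{8}.$$

Choose $\ell\ge24k_0$ so large that $h(j)\le\beta j/8$ for all $j\ge\ell$. Then

$$\Delta(c_*^\ell c^{(m)}_{T+1:T+k})\ge h(\ell+k)$$

for all $k$ and $m$. This covers every prefix of length at least $\ell$, since such a prefix is the corresponding word of an ancestor. The shorter prefixes satisfy $\Delta(c_*^j)\ge j\ge h(j)$, again by comparing the first two coordinates. ∎

Fix $\delta>0$ and $s\ge0$, and take $\ell$ from Lemma 4. Let $T\ge s+\ell$ be the first time at which all particles have drawn $c_*$ in each of the last $\ell$ steps. Such a run has conditional probability at least $16^{-\ell\overline M}$ in each interval of length $\ell$. So $T$ is almost surely finite, and there is an integer $n$, independent of $s$, with $\mathbb P(T\le s+n)\ge1-\delta$. Taking $U=T-\ell$, we obtain

$$\mathbb P\Big(\exists\,U\in[s,s+n]:\ c^{(m)}_{U+1:t}\in\mathcal L_S\text{ for all }t\ge U\text{ and all }m\Big)\ge1-2\delta.\tag{7}$$

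On this event, every particle at time $t\ge U$ has length at least $t-U$. Since $\delta$ is arbitrary, such a $U$ exists almost surely. Proposition 2(i) then gives $d_{\rm TV}(\hat\pi_t,\pi_t)\ge1-r(t-U-1)\to1$, which proves part (b). ∎

## Appendix C. Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

It suffices to prove the theorem with $3\delta$ in place of $\delta$. Take $S=\{2,3,\dots\}$ and $h(k)=k^{3/4}$. Choose $n$ so that $r(n)\le\delta$ and (7) holds for all restless rules with the given parameters. Put $N=2n+1$, and choose $\eta\in(0,1)$ with

$$N\eta\le\min\{\bar r(N),\ \delta/\overline M\}.$$

Let $\mathcal L^N$ consist of the words of $\mathcal L_S$ of length at most $N$, and let $\operatorname{suf}$ now refer to this language. We modify its word model by adding *jumps*. At each step, with probability $\eta$, the previous state is replaced by a uniform word of $\mathcal L^N$ before the new letter is appended. From any state, the possible next states are exactly the nonempty words of the finite set $\mathcal L^N$. Hence Assumption 1 holds.

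Attach to each letter a mark recording whether a jump occurred and to which word. The marks are independent of the letters and do not enter the weights. Lemmas 1 and 3 therefore hold, with the same proofs, for histories of marked letters, each $Q$ being multiplied by the law of a mark. Statement (7) concerns only the letters, and it holds with the same $n$.

Since all states have length at most $N$, the state $X_t$ is a function of the last $N$ marked letters. If none of them carries a jump, then $X_t=\operatorname{suf}(c_{1:t})$.

For (a), the increments in the proof of Lemma 3 vanish when $t-s\ge N$. For the others, (5) gives

$$\rho_{s,t}\le\bar r(t-s)+N\eta\le2\bar r(t-s).$$

This yields the constant $2C_p$.

For (b), let $\mathcal A=\{x:|x|\le n\}$. By (3), $\pi_t(\mathcal A)\ge1-r(n)-N\eta\ge1-2\delta$. For $t\ge N$, apply (7) with $s=t-N$. With probability at least $1-2\delta$, every history at time $t$ has a suffix in $\mathcal L_S$ whose length lies between $n+1$ and $N$. With probability at least $1-N\overline M\eta\ge1-\delta$, no particle has jumped in the last $N$ steps. When both events occur, $\hat\pi_t(\mathcal A)=0$. ∎

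### C.2 Proof of Theorem 3

By Lemma 2(i), $Q_{M_i,\sigma_i}\le e^{\lambda/2}Q_{\infty,\sigma_i}$ for every $i$. Repeated use of Lemma 1 shows that the law of the last $k$ letters under $\mathbb ER_{s-1}$ is at most $e^{\lambda k/2}$ times their posterior law. If these letters form a word of the language, then $|X_t|\ge k$. Hence

$$\rho_{s,t}\le\sum_{k>t-s}e^{\lambda k/2}\,\pi_t(|x|\ge k)\le C\sum_{k>t-s}e^{-\lambda k/2},$$

and Lemma 3 gives the result. ∎

## Appendix D. Proof of Theorem 4

### D.1 The model

The signal will make rare, short excursions from a home set. Observations generated at home will favor exactly those particles that prolong an excursion.

A letter is now a pair $(c,d)$, where $c$ is as before and $d\in\{-1,1\}$. Letters are drawn uniformly from these 32 values. A word is *admissible* if it meets two conditions:

- its $c$-components belong to the language (2), with $h(k)=k^{3/4}$ and with $\Gamma$ replaced by $\{q_M/10:2\le M\le\infty\}$;
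- in every prefix, of length $k$ say, the $d$-components sum to at least $0.055k$.

A state is either *home*, carrying only the current letter, or *away*, carrying a word. The chain starts at home and draws a new letter at each step. Its transitions are as follows.

- From home, it goes away with probability $\eta$, carrying the new one-letter word. Otherwise it stays home.
- From an away state with an admissible word, it appends the new letter.
- From any other away state, it returns home.

The new status, home or away, is thus independent of the new letter. The state space is the set of reachable states, and $\mathcal A$ is the set of home states.

Let $\vartheta=0.9\tanh(0.1)$, so that $0.089<\vartheta<0.09$. For a state $x$ with current letter $(c,d)$, the likelihood is $g^y(x)=G^y(x)/2$, where

$$G^y(x)=\begin{cases}G_{\sigma(y)}(c),&|y|\le0.1,\\ 1+\vartheta\sigma(y),&|y|>0.1,\ x\text{ home},\\ 1+0.9\,\sigma(y)d,&|y|>0.1,\ x\text{ away}.\end{cases}$$

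Assumption 2 holds with $\gamma=1/19$. The event $|Y_t|\le0.1$ has probability $0.1$ and is independent of $X_t$ and the past. Below, $C$ denotes absolute constants, and $\eta\le10^{-4}$ will be chosen small.

### D.2 The signal and the optimal filter

For a word of length $n$, the indicator of admissibility is at most

$$\exp\Big(0.1\sum_id_i-0.0055n\Big).\tag{8}$$

Since $\cosh(0.1)\le e^{0.005}$, the prior probability of admissibility is at most $e^{-0.0005n}$. The chain is irreducible and aperiodic, and the return time to the atom $\mathcal A$ has an exponential tail. It is therefore geometrically ergodic (Meyn and Tweedie 1993, Theorem 15.0.1).

Fix the observations. Let $\bar G_t$ be the average of $G^{y_t}$ over the new letter at home. It equals 1 if $|y_t|\le0.1$ and $1+\vartheta\sigma_t$ otherwise. By the choice of $\vartheta$, the average of $e^{0.1d}G^{y_t}$ over the new letter of an away state is $\cosh(0.1)\bar G_t$ in both cases.

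Weight the prior law of the path by $\prod_{i\le t}G^{y_i}(X_i)/\bar G_i$, and let $a_t$ be the resulting mass of the event $X_t\in\mathcal A$. Then $a_t\ge(1-\eta)a_{t-1}$. By (8), the mass of the away states at time $t$ with an admissible word of length $n$ is at most

$$\eta\,a_{t-n}e^{-0.0005n}\le\eta\,a_te^{-0.0003n}.$$

Summing over $n$, we see that $\pi_t$ gives the admissible away states mass at most $C\eta$. Hence, for every observation sequence, the predictive probability of being away is at most $C\eta$ at all times. By Assumption 2, so is the posterior probability.

For small $\eta$ we obtain $\pi_t(\mathcal A)\ge1-\delta$. For observations generated by the model, we also obtain

$$\zeta_t:=\mathbb E\big[\sigma_t\,\big|\,\mathcal F_{t-1},|Y_t|>0.1\big]=\vartheta\,\mathbb P(X_t\in\mathcal A\mid Y_{1:t-1})\ge0.9\,\vartheta.\tag{9}$$

### D.3 A fixed number of particles

Home and away particles now compete, so Lemma 1 must be replaced by an inequality. Let $H_t$ be the fraction of the $M$ new particles that are home at time $t$. Put $B_t=1$ if $|Y_t|\le0.1$ and $B_t=1+\vartheta H_t\sigma_t$ otherwise.

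For $|z|\le0.09$, the binomial series gives $(1+z)^{-1/2}\le1-z/2+0.45z^2$. Given $\mathcal F_{t-1}$, the variables $H_t$ and $Y_t$ are independent. By (9),

$$\mathbb E[B_t^{-1/2}\mid\mathcal F_{t-1},H_t]\le1-0.9\cdot0.45\,\vartheta^2H_t(1-H_t)\le1.\tag{10}$$

Now condition on $\mathcal F_{t-1}$, the ancestors and the statuses of the new particles, and let particle $m$ be away. Write $c_t^{(m)}$ for the $c$-component of its new letter.

- If $|Y_t|\le0.1$, all particles have likelihood proportional to $G_{\sigma_t}$. For any function $u$, the mean of $w_t^{(m)}u(c_t^{(m)})$ given $Y_t$ is $(u,Q_{M,\sigma_t})/M$.
- If $|Y_t|>0.1$, the weights do not depend on the $c$-components. The total weight of the away particles is a concave function of the sum of their values of $G^{Y_t}$, and this sum has mean $M(1-H_t)$. By Jensen's inequality and exchangeability, the mean of $w_t^{(m)}$ given $Y_t$ is at most $1/(MB_t)$.

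Averaging over $Y_t$, we find for $u\ge0$ that the mean of $B_tw_t^{(m)}u(c_t^{(m)})$ is at most $(u,\bar Q_t)/M$. Here $\bar Q_t$ is a probability distribution under which $\varphi$ has mean $q_M/10$.

Fix $s\ge0$, a coordinate $j$ and a real $\lambda$. For $t>s$, let

$$\Xi_t=\sum_mw_t^{(m)}\exp\Big(\lambda\big(\Phi_j(x_t^{(m)})-(t-s)q_{M,j}/10\big)\Big),$$

where the sum is over the away particles of length $t-s$. Hoeffding's lemma, followed by averaging over the ancestors and statuses, gives

$$\mathbb E[B_{s+1}\Xi_{s+1}\mid\mathcal F_s]\le\eta e^{\lambda^2/2},\qquad\mathbb E[B_t\Xi_t\mid\mathcal F_{t-1}]\le e^{\lambda^2/2}\,\Xi_{t-1}\quad(t\ge s+2).$$

Put $n=t-s$ and $Z=\prod_{i=s+1}^tB_i$. Then $\mathbb E[Z\Xi_t]\le\eta e^{n\lambda^2/2}$.

Let $\mu_{t,n}\in[0,1]$ be the mass that $\pi_t^M$ gives to the admissible away words of length $n$. For $n\ge2$, we take $\lambda=\pm n^{-1/4}$ and sum over the signs and coordinates. For $n=1$, we take $\lambda=0$. In both cases,

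$$\mathbb E[Z\mu_{t,n}]\le6\eta e^{-\sqrt n/2}.$$

By (10), $\mathbb EZ^{-1/2}\le1$. Hölder's inequality now gives

$$\mathbb E\mu_{t,n}\le\mathbb E\mu_{t,n}^{1/3}\le\big(\mathbb E[Z\mu_{t,n}]\big)^{1/3}\big(\mathbb EZ^{-1/2}\big)^{2/3}\le(6\eta)^{1/3}e^{-\sqrt n/6}.$$

An away particle has either just left home or has an admissible parent, and all weights are at most $19/M$. The expected mass of the away words of length $n$ is therefore at most $C\eta^{1/3}e^{-\sqrt{n-1}/6}$, uniformly in $t$ and $M$. For small $\eta$ this gives $\mathbb E\pi_t^M(\mathcal A)\ge1-\delta$. It also shows that the family $\{\mathbb E\pi_t^M\}_{t,M}$ is tight.

We now apply van Handel (2009, Lemma 2.7 and Corollary 3.3). That result assumes a positive Harris recurrent, aperiodic Feller signal, a strictly positive likelihood that is bounded and continuous in the state, and tightness of $\{\mathbb E\pi_t^M\}_{t,M}$. It concludes that the limit in Theorem 4(a) holds with the bounded-Lipschitz distance in place of $d_{\rm TV}$. With the discrete metric on $\mathcal X$, the continuity conditions are automatic and the two distances are equivalent. This proves (a).

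### D.4 Restless rules

Suppose that some particle is home at time $t$, and let $T=t+\ell$, with $\ell$ to be chosen. Consider the event that, at time $t+1$, all particles select a home ancestor and leave, and that all particles draw $(c_*,1)$ at each of the times $t+1,\dots,T$. Its conditional probability given $\mathcal F_t$ is at least

$$p_*=\big(\eta/(19\overline M)\big)^{\overline M}\,32^{-\ell\overline M}.$$

On this event, all particles at time $T$ carry the admissible word $(c_*,1)^\ell$.

From time $T$, run an auxiliary system with the same $M_i$ and the same random numbers, in which particles never return home. Its weights depend only on the new letters and the observation. The proofs of Lemma 1 and of (6) therefore apply to it, with $\gamma=1/19$.

In (6), the conditional mean of $\varphi$ at time $i$ is now $q_{M_i}/10$. The conditional mean of $d$ is $0.9\,\chi_{M_i}\zeta_i$, where, for an average $\bar d$ of $M$ independent uniform signs,

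$$\chi_M=\mathbb E\,\frac{\bar d+0.9}{1+0.9\bar d}=0.9-0.9\,\mathbb E\,\frac{0.19\,\bar d^{\,2}}{1-0.81\,\bar d^{\,2}}\ge0.9\Big(1-\frac1M\Big).$$

By (9), this conditional mean exceeds $0.06$ when $M_i\ge20$.

Repeat the proof of Lemma 4 with $q_M/10$ in place of $q_M$, and also apply (6) to $d$ with $\xi=0.005$. For suitable $k_0$ and $\ell\ge24k_0$, independent of $t$, two things hold with conditional probability at least $1/2$. Every auxiliary word meets the first admissibility condition, and every auxiliary history satisfies

$$\sum_{i=T+1}^{T+k}d_i\ge0.055k-2k_0\qquad\text{for all }k\ge0 .$$

Adding the $\ell$ initial ones gives the second admissibility condition. On this event the two systems coincide forever, so no particle is home after time $t$.

Let $E$ be the event that home particles occur at infinitely many times. We have shown that $\mathbb P(E\mid\mathcal F_t)\le1-p_*/2$ whenever a particle is home at time $t$. By Lévy's zero–one law, $\mathbb P(E\mid\mathcal F_t)\to1$ almost surely on $E$. Hence $\mathbb P(E)=0$.

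Finally, let $\bar d_t$ be the unweighted average of the new $d$-components. When all particles are away, $\hat p_t$ gives the interval $(0.1,1]$ probability $0.45(1+0.9\bar d_t)$. The true predictive probability is $0.45(1+\zeta_t)$. The $\bar d_t$ are bounded martingale differences, so their time average tends to zero almost surely. By (9), $0.45\,\zeta_t>0.03$. This proves (b). ∎

**Remark 3.** We proved tightness directly and did not use the sufficient condition in van Handel (2009, Section 4.1), namely geometric ergodicity with bounded likelihood ratios. The argument of Section D.4 also applies with $\Gamma=\{0\}$ and a constant $M\ge20$, and that variant appears to be incompatible with the sufficiency of this condition.

## References

Agapiou S, Papaspiliopoulos O, Sanz-Alonso D, Stuart AM (2017) Importance sampling: intrinsic dimension and computational cost. Statistical Science 32:405–431

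Aho AV, Corasick MJ (1975) Efficient string matching: an aid to bibliographic search. Communications of the ACM 18:333–340

Bhadra A, Ionides EL (2016) Adaptive particle allocation in iterated sequential Monte Carlo via approximating meta-models. Statistics and Computing 26:393–407

Del Moral P (2004) Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications. Springer

Del Moral P, Gerber M (2026) A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587

Del Moral P, Guionnet A (2001) On the stability of interacting processes with applications to filtering and genetic algorithms. Annales de l'Institut Henri Poincaré (B) 37:155–194

Douc R, Moulines E, Olsson J (2014) Long-term stability of sequential Monte Carlo methods under verifiable conditions. Annals of Applied Probability 24:1767–1802

Elvira V, Míguez J, Djurić PM (2017) Adapting the number of particles in sequential Monte Carlo methods through an online scheme for convergence assessment. IEEE Transactions on Signal Processing 65:1781–1794

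Elvira V, Míguez J, Djurić PM (2021) On the performance of particle filters with adaptive number of particles. Statistics and Computing 31:81. arXiv:1911.01383

Fox D (2003) Adapting the sample size in particle filters through KLD-sampling. International Journal of Robotics Research 22:985–1003

Gerber M (2025) Safety of particle filters: some results on the time evolution of particle filter estimates. arXiv:2503.21334

Gordon NJ, Salmond DJ, Smith AFM (1993) Novel approach to nonlinear/non-Gaussian Bayesian state estimation. IEE Proceedings F 140:107–113

van Handel R (2009) Uniform time average consistency of Monte Carlo particle filters. Stochastic Processes and their Applications 119:3835–3861. Numbering as in arXiv:0812.0350

Harmer GP, Abbott D (1999) Losing strategies can win by Parrondo's paradox. Nature 402:864

Karlin S, Studden WJ (1966) Tchebycheff Systems: With Applications in Analysis and Statistics. Interscience

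Lee A, Whiteley N (2018) Variance estimation in the particle filter. Biometrika 105:609–625

Meyn SP, Tweedie RL (1993) Markov Chains and Stochastic Stability. Springer

Poyiadjis G, Doucet A, Singh SS (2011) Particle approximations of the score and observed information matrix in state space models with application to parameter estimation. Biometrika 98:65–80

Roberts GO, Rosenthal JS (2007) Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. Journal of Applied Probability 44:458–475

Roberts GO, Rosenthal JS, Schwartz PO (1998) Convergence properties of perturbed Markov chains. Journal of Applied Probability 35:1–11

Whiteley N (2013) Stability properties of some particle filters. Annals of Applied Probability 23:2500–2537
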